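\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Clustering with Noisy Queries via a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit clustering with a faulty oracle, where $n$ items form $k$ hidden clusters and each same-cluster query is answered correctly with probability $\frac{1+\delta}{2}$. Xia and Huang showed that all clusters of size $\Omega(\frac{k^4\log n}{\delta^2})$ can be found in polynomial time with $O(\frac{n(k+\log n)}{\delta^2}+\frac{k^8\log^3 n}{\delta^4})$ queries. We give a short, self-contained proof. The algorithm is deterministic, scans the items once, and treats balanced and unbalanced inputs alike. Its analysis needs only Hoeffding's inequality and textbook linear algebra. The proof also lowers the size threshold to $O(\frac{k+\log n}{\delta^2})$ and the additive term to $O(\frac{k^2(k+\log n)^2}{\delta^4})$. In addition, we derive their $\Omega(\frac{n\log n}{\delta^2})$ lower bound from a single change of measure.
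\end{abstract}

\section{Introduction}
This paper concerns the problem of learning a hidden partition from unreliable answers to questions of the form ``are $u$ and $v$ in the same cluster?''. \citet{MS17} formulated it as a model of crowdsourced entity resolution, where each question has a price and asking it again does not help. The full table of answers is a sample from the stochastic block model (SBM). The task is to find the clusters while reading little of that table.

\paragraph{Problem definition.}
The vertex set $V=[n]$, $n\ge2$, is divided into unknown clusters $V_1,\dots,V_k$, some of which may be empty. Let $C(v)$ be the cluster of $v$. Each unordered pair of distinct vertices carries an answer $\tilde\tau(u,v)\in\{\pm1\}$. The answers are independent, with
\[
\E\,\tilde\tau(u,v)=\begin{cases}\delta&\text{if }C(u)=C(v),\\-\delta&\text{otherwise.}\end{cases}
\]
The algorithm knows $k$ and $\delta\in(0,1)$, and a query reveals one answer. Answers never change, so they are stored and no pair is paid for twice. Logarithms are natural.

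\subsection{Previous Results}
\citet{MS17} proved that $\Omega(\frac{nk}{\delta^2})$ queries are needed, and found all large clusters with $O(\frac{nk\log n}{\delta^2})$ queries in super-polynomial time. Their polynomial time algorithm pays a further $O(\frac{k^5\log^2n}{\delta^8})$ queries, and that of \citet{PZ21} pays a further $O(\frac{k^{10}\log^2n}{\delta^4})$. \citet{XH22} obtained the optimal leading term. Their main theorem is that $O(\frac{n(k+\log n)}{\delta^2}+\frac{k^8\log^3n}{\delta^4})$ queries and polynomial time suffice to find, with probability $1-o_n(1)$, every cluster of size $\Omega(\frac{k^4\log n}{\delta^2})$.

Their proof treats balanced and unbalanced inputs separately. In the unbalanced case it guesses a gap in the cluster sizes, prunes a sample by degree, applies the SBM theorem of \citet{Vu18}, and tests whether the resulting sets are biased towards true clusters. A best arm identification algorithm, followed by a verification step, then labels a constant fraction of the vertices. This is repeated for $O(\log n)$ rounds, the outputs of the rounds are merged, and the leftover vertices are passed to the algorithm of \citet{PZ21}. We know of no other proof of this query bound.

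\subsection{Our Contribution}
We replace these steps by one loop with two short subroutines, and obtain a stronger statement.

\begin{theorem}\label{thm:main}
There are an integer $s=O(\frac{k+\log n}{\delta^2})$ and a deterministic polynomial time algorithm whose output, with probability at least $1-4n^{-2}$, is exactly the list of clusters with at least $s$ vertices. Its number of queries never exceeds
\[
3ns+k^2s^2=O\Big(\frac{n(k+\log n)}{\delta^2}+\frac{k^2(k+\log n)^2}{\delta^4}\Big).
\]
\end{theorem}

Since $k+\log n=O(k\log n)$, this implies the main theorem of \citet{XH22} for all $k$ and $\delta$.

The algorithm keeps unassigned vertices in a pool, and removes a cluster from the pool at the moment its $s$th vertex arrives. Two features make the proof short. First, no cluster in the pool ever has more than $s$ vertices, and we need only notice one that reaches $s$. A crude spectral estimate does this, whatever the sizes of the other clusters. Second, in a run without errors the state at each time is determined by the hidden partition alone. The subroutines can therefore be analyzed on fixed inputs, even though answers are reused.

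We also give a direct proof of the lower bound of \citet{XH22}, on the same input distribution.

\begin{theorem}\label{thm:lb}
Let $n\ge3$ and $k\ge2$, and place each vertex in $V_1$ or $V_2$ by an independent fair coin. A possibly randomized algorithm that outputs this partition with probability at least $\frac78$ makes, in expectation, at least $\frac{1-\delta}{4\delta^2}\,n\,(\frac78\log n-\log2)$ queries.
\end{theorem}

This is $\Omega(\frac{n\log n}{\delta^2})$ whenever $\delta$ is bounded away from $1$; the original proof assumes $\delta<1/8$. Some such restriction is necessary, because $nk$ queries suffice without noise.

\subsection{Other Related Work}
Our ingredients have earlier sources. Growing a pool one vertex at a time is the scheme of the super-polynomial algorithm of \citet{MS17}, also used by \citet{DMT22}. Both papers search the pool exhaustively. Projecting a column onto an independent spectral subspace, and splitting the error into noise and residual, follows \citet{McS01} and \citet{Vu18}. Leaving out one vertex to gain independence is a familiar device \citep{GMZZ17,ZZ22}. Treating the choice of a cluster as a bandit problem is the idea of \citet{XH22}, and always sampling the current leader is a classical search rule \citep{Zig66,CK14}.

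Size gaps have been avoided before, by \citet{MPZ23} with a spectral method and by \citet{ZC23} with semidefinite programming. The latter find all clusters of size $\Omega(\frac{k^2\log n}{\delta^2})$ with $O(\frac{nk\log n}{\delta^2}+\frac{k^5\log^2n}{\delta^4})$ queries.

\section{Preliminaries and Tools}\label{sec:prelim}
Throughout the paper,
\[
b=\lceil 2/\delta^2\rceil,\qquad \ell=10^5\lceil k+\log n\rceil,\qquad s=b\ell .
\]
In particular,
\begin{equation}\label{eq:s}
5\sqrt{k+\log n}\,/\delta\le\sqrt s/80 .
\end{equation}
A \emph{seed} is a set of $s$ vertices from one cluster. We cut it, in increasing order, into $\ell$ \emph{blocks} of $b$ vertices.

\paragraph{Hoeffding's inequality.}
If $Z$ is a sum of independent variables that lie in intervals of lengths $a_1,a_2,\dots$, then $\Pr[Z\ge\E Z+t]\le\exp(-2t^2/\sum_i a_i^2)$ for $t>0$ \citep{Hoe63}. Hence, for every integer $r\ge0$, a sum $Z$ of $rb$ independent $\pm1$ variables of mean $-\delta$ satisfies
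\begin{equation}\label{eq:blocks}
\Pr[Z\ge0]\le e^{-\delta^2rb/2}\le e^{-r}.
\end{equation}

\paragraph{The answer matrix.}
Put $B_{uv}=\frac{\tilde\tau(u,v)+\delta}{2\delta}$ for $u\ne v$, and $B_{uu}=1$. Then
\[
M:=\E B=\sum_{i=1}^k\one_{V_i}\one_{V_i}^\top ,
\]
where $\one_A$ is the indicator vector of $A$. Let $N=B-M$. For $U\subseteq V$, we write $B_U,M_U,N_U$ for the principal submatrices on $U$, and regard $\R^U$ as a subspace of $\R^V$. Norms are Euclidean for vectors and spectral for matrices, and $\lambda_j$ denotes the $j$th largest eigenvalue. Weyl's inequality gives $\lambda_j(B_U)\le\lambda_j(M_U)+\|N_U\|$. The next bound is the usual net argument, written out in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Let $P,Q$ be fixed orthogonal projections on $\R^V$ of rank at most $d$. With probability at least $1-n^{-4}$, we have $\|PNQ\|\le5\sqrt{d+\log n}\,/\delta$.
\end{lemma}

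\section{Algorithm for General Instances}
We need one subroutine that detects a seed in the pool, and another that matches a new vertex to the seeds found so far.

\subsection{Recovering Sub-clusters}
For each vertex $u$ of a set $T$, we estimate the indicator vector of $C(u)\cap T$. The estimate is the column of $u$, projected onto a subspace that is computed without looking at $u$. Inner products of the estimates then reveal any cluster with $s$ vertices in $T$.

\begin{algorithm}[H]
\caption{$\mathsf{FindSeed}(T,v)$}
\begin{algorithmic}[1]
\STATE Query all pairs in $T$
\FOR{each $u\in T$}
\STATE Let $U=T\setminus\{u\}$ and $y_u=(B_{wu})_{w\in U}$
\STATE Let $P_u$ be the orthogonal projection onto the span of $k$ orthonormal eigenvectors of $B_U$ with the largest eigenvalues (onto all of $\R^U$ if $|U|\le k$)
\STATE Let $x_u=P_uy_u+\one_{\{u\}}$
\ENDFOR
\STATE \textbf{output} $X=\{u\in T:\langle x_u,x_v\rangle>s/2\}$
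\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:seed}
Fix a set $T$ with at most $s$ vertices from each cluster, and fix $v\in T$. With probability at least $1-2n^{-3}$, the output satisfies $X\subseteq C(v)\cap T$, with equality if $|C(v)\cap T|=s$.
\end{lemma}

\begin{proof}
Fix $u\in T$, and let $U=T\setminus\{u\}$ and $\mu=\E y_u=\one_{C(u)\cap U}$. With probability at least $1-2n^{-4}$,
\begin{equation}\label{eq:noise}
\|N_U\|\le s/80\qquad\text{and}\qquad\|P_u(y_u-\mu)\|\le\sqrt s/80 .
\end{equation}
Both bounds come from Lemma~\ref{lem:net} and \eqref{eq:s}. For the first, let $P=Q$ project onto $\R^U$, take $d=ks$, and use $ks+\log n\le s(k+\log n)$. For the second, take $P=P_u$ and $d=k$, and let $Q$ project onto coordinate $u$. Here $P_u$ may be treated as fixed, because it is a function of $B_U$, which is independent of $y_u$.

Assume \eqref{eq:noise}. If $\mu\ne P_u\mu$, let $z$ be the unit vector in the direction of $\mu-P_u\mu$. Then
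\[
\|\mu-P_u\mu\|^2=\langle z,\mu\rangle^2\le z^\top M_Uz\le\lambda_{k+1}(B_U)+\|N_U\|\le2\|N_U\|\le s/40 .
\]
The first inequality holds because $\mu\mu^\top$ is one of the positive semidefinite summands of $M_U$. The second holds because $M_U=B_U-N_U$ and $z$ is orthogonal to the top $k$ eigenvectors of $B_U$. The third is Weyl's inequality, as $\lambda_{k+1}(M_U)=0$. By Pythagoras,
\begin{equation}\label{eq:close}
\|x_u-\one_{C(u)\cap T}\|^2=\|P_u(y_u-\mu)\|^2+\|\mu-P_u\mu\|^2\le\frac{s}{6400}+\frac{s}{40}<\frac{s}{25}.
\end{equation}
With probability at least $1-2n^{-3}$ this holds for all $u\in T$. The indicator vectors have norm at most $\sqrt s$, so $\langle x_u,x_v\rangle$ then differs from $|C(u)\cap C(v)\cap T|$ by at most $\frac{2s}{5}+\frac{s}{25}<\frac s2$. That intersection is empty if $u\notin C(v)$, and equals $C(v)\cap T$ otherwise. Both claims follow.
\end{proof}

Exact eigenvectors are not needed. The slack in \eqref{eq:close} absorbs an additive error of $1$ in the bound $z^\top B_Uz\le\lambda_{k+1}(B_U)$, so a suitable $P_u$ can be computed in polynomial time.

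\subsection{True Cluster Identification}
A majority vote over a seed decides whether $v$ belongs to its cluster, but holding every vote in full could cost $ks$ queries. We therefore read the votes one block at a time, always continuing the one in the lead. Given seeds $S_1,\dots,S_h$, let $W_j(i)$ be the sum of $\tilde\tau(v,u)$ over the vertices $u$ in the first $i$ blocks of $S_j$. In particular, $W_j(0)=0$.

\begin{algorithm}[H]
\caption{$\mathsf{FindCluster}(v,S_1,\dots,S_h)$}
\begin{algorithmic}[1]
\STATE Set $i_1=\dots=i_h=0$
\WHILE{$i_j<\ell$ for some $j$}
\STATE Among these $j$, take the first that maximizes $W_j(i_j)$
\STATE Query $v$ against the next block of $S_j$, and increase $i_j$ by $1$
\STATE \textbf{if} $i_j=\ell$ and $W_j(\ell)>0$ \textbf{then output} $j$ and stop
\ENDWHILE
\STATE \textbf{output} \textsc{None}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:vote}
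Fix seeds $S_1,\dots,S_h$ from distinct clusters, and a vertex $v$ outside these seeds. There is an event $\mathcal G$ of probability at least $1-n^{-3}$ with the following properties.
\begin{enumerate}
\item[(a)] On $\mathcal G$, the output is the index of the seed contained in $C(v)$, or \textsc{None} if there is no such seed.
\item[(b)] If there is such a seed, then on $\mathcal G$ at most $s+bR$ queries are made. Here $R\in[0,k\ell]$ is a function of the answers between $v$ and the seeds, and $\E R\le3k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that, for every $j$, we have $W_j(\ell)>0$ exactly when $S_j\subseteq C(v)$. By \eqref{eq:blocks}, it fails with probability at most $ke^{-\ell}\le n^{-3}$. Part (a) is immediate.

For (b), suppose $S_a\subseteq C(v)$. Let $R$ count the pairs $(j,i)$, with $j\ne a$ and $0\le i<\ell$, such that
\[
W_j(i)\ge W_a(i')\quad\text{for some }0\le i'<\ell .
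\]
On $\mathcal G$, the index $a$ is a candidate in line 3 until the algorithm stops. So block $i+1$ of another seed $S_j$ is read only if $(j,i)$ is counted by $R$. The seed $S_a$ itself costs $s$ queries. Finally, $W_j(i)-W_a(i')$ is a sum of $(i+i')b$ independent $\pm1$ variables of mean $-\delta$, so \eqref{eq:blocks} gives
\[
\E R\le k\sum_{i,i'\ge0}e^{-(i+i')}=\frac{k}{(1-1/e)^2}\le3k.\qedhere
\]
\end{proof}

\subsection{The Final Algorithm}
The algorithm maintains a pool $T$, seeds $S_1,\dots,S_h$, and a growing group $G_j\supseteq S_j$ for each seed.

\begin{algorithm}[H]
\caption{$\mathsf{OnePassClustering}(V,k,\delta)$}
\begin{algorithmic}[1]
\STATE Set $T=\emptyset$ and $h=0$
\FOR{$v=1,\dots,n$}
\STATE $j\gets\mathsf{FindCluster}(v,S_1,\dots,S_h)$
\IF{$j\ne\textsc{None}$}
\STATE Add $v$ to $G_j$
\ELSE
\STATE Add $v$ to $T$, and let $X\gets\mathsf{FindSeed}(T,v)$
\STATE \textbf{if} $|X|=s$ \textbf{then} $h\gets h+1$, $S_h\gets X$, $G_h\gets X$, $T\gets T\setminus X$
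\ENDIF
\ENDFOR
\STATE \textbf{output} $G_1,\dots,G_h$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Define the \emph{ideal state} at time $v$ as follows. Each cluster $C$ with $|C\cap[v]|\ge s$ has its first $s$ vertices as a seed and $C\cap[v]$ as a group. The seeds are listed in the order of their last vertices, and the pool consists of the vertices of $[v]$ that are in no group. This state depends only on the hidden partition.

For each $v$, take the ideal state at time $v-1$. Apply Lemma~\ref{lem:vote} to $v$ and its seeds, and Lemma~\ref{lem:seed} to its pool with $v$ added. These inputs are not random, and the enlarged pool has at most $s$ vertices from each cluster. By a union bound, the events of both lemmas hold for all $v$ with probability at least $1-3n^{-2}$. Assume that they do.

We show by induction that the algorithm is always in the ideal state. This is true at time $0$. At step $v$, let $r=|C(v)\cap[v]|$.
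\begin{itemize}
\item If $r<s$, then $C(v)$ has no seed and $v$ enters the pool. Since $|X|\le r<s$, nothing else changes.
\item If $r=s$, then $v$ again enters the pool, and $X=C(v)\cap[v]$ becomes a seed.
\item If $r>s$, then $C(v)$ has a seed, and $v$ joins its group.
\end{itemize}
In each case the new state is ideal. At time $n$ the groups are exactly the clusters of size at least $s$.

\emph{Query complexity.} Call a vertex \emph{early} if it is among the first $s$ of its cluster, and \emph{late} otherwise. There are at most $ks$ early vertices, and the pool and seeds contain no others. So the steps of the early vertices query at most $k^2s^2/2$ distinct pairs in total.

The step of a late vertex $v$ costs at most $s+bR_v$, where $R_v$ is the variable of Lemma~\ref{lem:vote} for the ideal seeds. It depends only on the answers $\tilde\tau(v,u)$ with $u<v$. Thus, without any conditioning, the variables $R_v$ are independent, lie in $[0,k\ell]$, and have mean at most $3k$. By Hoeffding's inequality, $\sum_vR_v\le3kn+k\ell\sqrt{n\log n}$ with probability at least $1-n^{-2}$. The total number of queries is then at most
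\[
\frac{k^2s^2}{2}+ns+3kbn+ks\sqrt{n\log n}\le3ns+k^2s^2,
\]
because $3kb\le s$ and $2k\sqrt{n\log n}\le n+k^2\log n\le n+k^2s$.

The overall failure probability is at most $4n^{-2}$. To make the query bound hold on every run, halt the algorithm if it is about to exceed it. The running time is polynomial, since there are at most $n$ calls to each subroutine.
\end{proof}

\section{Lower Bound}
We compare a random instance with the same instance after one random vertex changes sides. This is a Fano-type change of measure of the kind common in bandit lower bounds \citep{GMS19}. It uses the chain rule for the Kullback--Leibler divergence $D$, and the following consequence of the data processing inequality, valid for every event $\mathcal E$:
\begin{equation}\label{eq:fano}
D(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
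We may assume that no query is repeated. Let $q$ be the expected number of queries. Choose a labeling $\sigma\in\{\pm1\}^n$ and a vertex $v$ uniformly and independently, and let $\sigma^v$ be $\sigma$ with the label of $v$ flipped. Let $\mathbb P$ be the joint law of $\sigma$, $v$, the algorithm's coins and the answers it sees, when the clusters are given by $\sigma$. Let $\mathbb Q$ be their law when the clusters are given by $\sigma^v$. Let $\mathcal E$ be the event that the output is the partition defined by $\sigma$. By assumption, $\mathbb P(\mathcal E)\ge7/8$.

Under $\mathbb Q$, the labeling $\rho=\sigma^v$ and the output are jointly independent of $v$. The labelings $\rho^1,\dots,\rho^n$ define distinct partitions, since any two differ in exactly two of the $n\ge3$ coordinates. As $\sigma=\rho^v$, we get $\mathbb Q(\mathcal E)\le1/n$.

In the chain rule, a query that avoids $v$ contributes nothing, and a query that contains $v$ contributes $\kappa=\delta\log\frac{1+\delta}{1-\delta}\le\frac{2\delta^2}{1-\delta}$. Under $\mathbb P$ the run is independent of $v$, so the expected number of queries containing $v$ is $2q/n$. Now \eqref{eq:fano} gives
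\[
\frac{2\kappa q}{n}=D(\mathbb P\,\|\,\mathbb Q)\ge\frac78\log n-\log2,
\]
which rearranges to the stated bound.
\end{proof}

\section{Conclusion}
The optimal leading term for clustering with noisy queries can be reached in one pass, using a spectral test on a small pool and majority votes that are read leader first. The same argument reduces both the size threshold and the additive term. The query complexity is $O(\frac{n(k+\log n)}{\delta^2})$ as soon as $n\ge k^2(k+\log n)/\delta^2$.

\appendix
\section{Deferred Proof from Section~\ref{sec:prelim}}\label{app:net}
\begin{proof}[Proof of Lemma~\ref{lem:net}]
The matrix $N$ is symmetric with zero diagonal. Its entries above the diagonal are independent, have mean zero, and lie in intervals of length $1/\delta$. For unit vectors $x,y$,
\[
x^\top Ny=\sum_{u<v}(x_uy_v+x_vy_u)N_{uv},\qquad\sum_{u<v}(x_uy_v+x_vy_u)^2\le2 .
\]
Hoeffding's inequality therefore gives $\Pr[x^\top Ny\ge t]\le e^{-\delta^2t^2}$.

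We may assume $P,Q\ne0$. In the unit sphere of the range of each, take a maximal $\frac14$-separated set. Each set is a $\frac14$-net. It has at most $9^d$ points, because the open balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$. Choose unit vectors $x,y$ in the two ranges with $x^\top Ny=\|PNQ\|$, and let $x',y'$ be nearest net points. Then
\[
x^\top Ny-x'^\top Ny'=(x-x')^\top Ny+x'^\top N(y-y')\le\tfrac12\|PNQ\|,
\]
so $\|PNQ\|\le2x'^\top Ny'$. A union bound over the pairs of net points gives $\Pr[\|PNQ\|>2t]\le81^de^{-\delta^2t^2}$. For $t=\frac52\sqrt{d+\log n}\,/\delta$ this is at most $n^{-4}$, since $\log81<\frac{25}4$.
\end{proof}

\end{document}
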